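# Asymmetric Shapley Values on Additive Models Beyond Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting Asymmetric Shapley Values (ASV) to generalized additive models (GAMs) makes the credit of independent features free of the causal order, provided that the loss is squared error. We ask what becomes of this guarantee when a GAM has a link function and is scored by its own training loss. First, we determine the direction of the error. Later features are never favored exactly when the variance function of the loss is convex, and never penalized exactly when it is concave. Only the Gaussian and Poisson losses are neutral. Second, we determine the size of the error in classification. If the features individually explain a total fraction $s$ of the label entropy, a logistic GAM explains a fraction $s+O(s^2\ln(e/s))$. The order of the error term is optimal, and its constant does not depend on the number of features, their distributions, or the class balance. As a consequence, the Keller–Klein theorem on biased halfspaces extends from the uniform cube to every product distribution.

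## I. Introduction

Asymmetric Shapley Values [2] modify SHAP [3] by revealing causes to the model before their effects. The intention is that predictive power shared by several features goes to the root cause. Kelen, Petreczky, Kersch and Benczúr [1] showed that the opposite can happen: a feature may gain credit merely by being revealed late. Their remedy is to fit a GAM to each coalition. They proved that independent features then receive exactly their individual predictive powers [1, Thm. VI.1].

The definition of a GAM includes a link function, but this theorem concerns the identity link and squared error. For classification, [1] keeps the theorem applicable by explaining the variance of the logits of a fitted model. An analyst studying failures, counts or delays may instead want to explain the outcome itself, using the loss on which the model was trained. This raises three questions.

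- **RQ1** For which losses is the credit of independent features free of the order?
- **RQ2** For the other losses, which features does the order favor?
- **RQ3** In classification, how much credit can the order move?

Theorem V.1 answers the first two. Our main result, Theorem VI.2, answers the third up to an absolute constant. Neither theorem assumes that the GAM is correctly specified.

Section II reviews earlier work, and Section III fixes the definitions. Section IV expresses ASV through deviance reduction. Section V classifies the losses, Section VI treats logistic models, and Section VII derives a consequence for threshold rules. Longer proofs are in the Appendix.

## II. Related literature

The closest work is [1]. König, Günther and von Luxburg [4] give an exact decomposition of the interaction between two feature groups, again for squared error. Shapley values of loss reduction are used in SAGE [5], and Acemoglu, Kleiber and Urban [6] study Shapley importance in generalized linear models. We know of no earlier classification of losses by the sign of the interaction, or dimension-free bound on its size.

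A related classification is known for regression coefficients. Omitting an independent covariate leaves a coefficient unchanged under the identity and log links [7]. For other links, Neuhaus and Jewell [8] relate the direction of the bias to the curvature of $1/g'$. We find that the same curvature governs explained deviance, for arbitrary targets and groups of features.

We use two known tools. One is the description of a fitted model as a minimizer of information under marginal constraints [9], [10]. The other is the tensorization of $\Phi$-entropies when $1/\Phi''$ is concave [11], [12]. Together they give the sufficiency of concavity in Theorem V.1. The convex case and Theorem VI.2 are inequalities in the opposite direction.

For halfspaces on the uniform cube, lower bounds on the variance explained by single coordinates were proved in the balanced case [13] and the low-influence case [14]. Keller and Klein [15] obtained the optimal order for all halfspaces on that cube, settling a conjecture of Kalai, Keller and Mossel. Their proof uses local Chernoff inequalities for sums of random signs. Section VII needs only independence.

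## III. Background

### A. Links and losses

Let $J$ be an open interval and $g:J\to\mathbb R$ a smooth link with $g'>0$. Choose $\Phi$ with $\Phi'=g$. The *variance function* and the loss for which $g$ is the canonical link are
$$V=1/g',\qquad D(t\|u)=\Phi(t)-\Phi(u)-g(u)(t-u)=\int_t^u\frac{w-t}{V(w)}\,dw .$$
We assume that the loss is *regular*: for each $t\in J$, $D(t\|u)\to\infty$ as $u$ approaches either end of $J$. The following losses are regular.

| Loss | $J$ | $V(u)$ |
|---|---|---|
| Gaussian | $\mathbb R$ | $1$ |
| Poisson | $(0,\infty)$ | $u$ |
| Tweedie and gamma | $(0,\infty)$ | $u^k$, $1<k\le2$ |
| Negative binomial | $(0,\infty)$ | $u+u^2/k$, $k>0$ |
| Logistic | $(0,1)$ | $u(1-u)$ |

### B. Asymmetric Shapley Values

Let $\mathbb S=\{1,\dots,n\}$, let $L$ be a function on its subsets, and let $\omega$ be a probability distribution on its orderings $\pi$. Write $R_j$ for the set of predecessors of $j$ in $\pi$. The ASV of feature $j$ is
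$$\phi_j^\omega=\sum_\pi\omega(\pi)\,[L(R_j\cup\{j\})-L(R_j)].$$
Root-cause analysis takes $\omega$ uniform on the topological orderings of a causal graph.

## IV. Deviance Reduction in the SHAP framework

Throughout, the features $X_1,\dots,X_n$ are **mutually independent**. They may take values in arbitrary measurable spaces, so each can be a group of variables. The target $T$ is integrable, takes values in the closure of $J$, and has mean $p\in J$.

A GAM on $S\subseteq\mathbb S$ is a $J$-valued predictor $\mu$ with
$$g(\mu)=f_0+\sum_{i\in S}f_i(X_i),$$
where each $f_i$ takes finitely many values, as in a tree ensemble. The *predictive power* of $S$ is the best reduction of expected loss relative to the constant predictor:
$$L(S)=\sup_\mu E[\Phi(\mu)+g(\mu)(T-\mu)]-\Phi(p).\tag{1}$$
We assume $L(\mathbb S)<\infty$. For disjoint $A,B$, the *interaction* is
$$W(A;B)=L(A\cup B)-L(A)-L(B).$$
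For $\Phi(u)=u^2$, these are the quantities $L_T^r$ and $W_T^r$ of [1]. We count a reduction of loss as positive credit.

**Proposition IV.1** (cf. [1, Prop. V.1]). *For every $\omega$,*
$$\phi_j^\omega=L(\{j\})+\sum_\pi\omega(\pi)\,W(\{j\};R_j),\qquad \sum_j\phi_j^\omega=L(\mathbb S).$$

*Proof.* Substitute the definition of $W$ for the first identity, and telescope along each ordering for the second. ∎

Thus $W>0$ rewards a feature for coming late, and $W<0$ penalizes it.

For a binary target and the logistic loss, $L(\{j\})$ is the mutual information $I(X_j;T)$, and $L(S)\le I(X_S;T)\le H(T)$. We use natural logarithms and write $h$ for the binary entropy function.

## V. Analysis of ASV through the variance function

Two examples show that additivity on the link scale does not make the order irrelevant. The calculations are in Appendix C.

**Example 1 (Overload).** Let $X_1,X_2$ be uniform on $[0,1]$ and $T=\mathbf 1\{X_1+X_2>1\}$. The features play identical roles, and logistic GAMs predict $T$ arbitrarily well. Yet the first feature revealed receives $\ln2-\frac12\approx0.19$, and the second receives $\frac12$.

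**Example 2 (A weak late feature).** Let $a=a(X_1)$ take two values in $J$, let $X_2$ be a uniform sign, and let $E[T\mid X]=a+\delta X_2$. For any loss,
$$\lim_{\delta\to0}\frac{L(\{1,2\})-L(\{1\})}{L(\{2\})}=\frac{V(Ea)}{E\,V(a)}.\tag{2}$$
For the logistic loss, this ratio is unbounded as the values of $a$ approach $0$ and $1$. For the gamma loss, it is below one.

Our first theorem shows that the sign seen in Example 2 governs groups of any size and strength.

**Theorem V.1 (Sign of the interaction).** *Fix a regular loss. Each statement about $W$ below ranges over all independent features, all targets, and all disjoint $A,B$.*

*(a) $W(A;B)\le0$ always holds if and only if $V$ is convex.*

*(b) $W(A;B)\ge0$ always holds if and only if $V$ is concave.*

*(c) $W(A;B)=0$ always holds if and only if the loss is Gaussian or Poisson, up to scaling and an affine change of the target.*

*If $J$ is bounded, the conditions in (a) and (c) never hold.*

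The proof is in Appendix D. This answers RQ1 and RQ2. The additivity theorem of [1] extends to Poisson regression and to no further regular loss with its canonical link. The gamma, Tweedie and negative binomial losses err in favor of earlier features. For probabilities, no regular loss with its canonical link avoids rewarding later features.

## VI. ASV on Logistic Additive Models

From now on, $T$ is binary and the loss is logistic. In this case the interaction is positive for every pair of informative groups. Let $v_A=\sum_{i\in A}\operatorname{Var}E[T\mid X_i]$.

**Proposition VI.1 (Strict positivity).** *For disjoint $A,B$,*
$$W(A;B)\ge2\left(\frac{v_Av_B}{\operatorname{Var}T}\right)^2 .$$

Appendix E gives the proof. Moreover, by Example 2, the order can multiply the credit of one feature by an arbitrarily large factor. One might therefore expect interactions to dominate when there are many features or when one class is rare. The next theorem shows that they cannot.

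**Theorem VI.2 (Size of the interaction).** *There is an absolute constant $C$ with the following property. For any independent features and any nonconstant binary target, put*
$$\Sigma=\sum_j I(X_j;T),\qquad s=\Sigma/H(T).$$
*Then $s\le1$ and*
$$0\le L(\mathbb S)-\Sigma\le C\,H(T)\,s^2\ln(e/s),\tag{3}$$
*where the right side is zero at $s=0$. In particular,*
$$\Sigma\le L(\mathbb S)\le(1+C)\,\Sigma.\tag{4}$$

The proof, in Appendices F and G, has two steps. We first treat logistic models that explain a small fraction of the entropy. We then add label noise and remove it continuously, refitting the GAM along the way. The estimate from the first step prevents the refitted model from leaving the regime in which that estimate holds.

The GAM restriction is essential. For the parity of two fair bits, $\Sigma=0$, while an unrestricted model explains all of $H(T)$.

**Corollary VI.3 (Dependence on the causal graph).** *For any $\omega,\omega'$, we have $\phi_j^\omega\ge I(X_j;T)$ for all $j$, and*
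$$\frac12\sum_j|\phi_j^\omega-\phi_j^{\omega'}|\le\min\left\{\frac{C}{1+C},\ Cs\ln\frac es\right\}L(\mathbb S).$$

*Proof.* By Propositions IV.1 and VI.1, the numbers $\phi_j^\omega-I(X_j;T)$ are nonnegative and sum to $L(\mathbb S)-\Sigma$. The same holds for $\omega'$. The left side is therefore at most $L(\mathbb S)-\Sigma$, and (3) and (4) apply. ∎

**Example 3 (Priority alarms).** Let each $X_j$ equal $+1$ or $-1$ with probability $\theta/2$ each, and $0$ otherwise. Let $T$ indicate that the first nonzero feature is $+1$. If all features are zero, let $T$ be a fair coin.

For $n=2$ and $\theta\to0$, Appendix C gives
$$L(\mathbb S)-\Sigma\sim\tfrac18\,s^2\ln(1/s),$$
and reversing the order moves exactly this much credit. Hence the order of the bounds in (3) and Corollary VI.3 is optimal as $s\to0$.

If $n\to\infty$ and then $\theta\to0$, we obtain $L(\mathbb S)\to\ln2$ and $\Sigma\to\ln2-\pi^2/24$. About $59\%$ of the credit is then interaction, so the factor in (4) must exceed $2.45$.

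This answers RQ3. For small $s$, the worst case over any number of features and any class balance is within a constant factor of an example with two features and balanced classes.

## VII. Extension to threshold rules

Many labels record whether a sum of independent effects exceeds a limit. For these, Theorem VI.2 gives a statement that does not refer to a model.

**Theorem VII.1 (Halfspaces in product spaces).** *There is an absolute constant $c>0$ with the following property. Let $X_1,\dots,X_n$ be any independent real random variables, and let $T=\mathbf 1\{\sum_jX_j>t\}$ have mean $p\in(0,\frac12]$. Then*
$$c\,H(T)\le\sum_jI(X_j;T)\le H(T),\qquad \sum_j\operatorname{Var}E[T\mid X_j]\ge\frac c2\,p^2\ln\frac1p .$$

*Proof.* Suppose first that the features take finitely many values. Raise $t$ slightly so that $T$ is unchanged and ties are impossible. The GAMs with logits $M(\sum_jX_j-t)$, $M\to\infty$, show that $L(\mathbb S)=H(T)$. So (4) gives the first claim with $c=1/(1+C)$.

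In general, approximate each $X_j$ pointwise by simple functions of itself, using a threshold $t'>t$ that is not an atom of $\sum_j X_j$. Then let $t'\downarrow t$. The indicators converge in $L^1$. Both $H(T)$ and $I(X_j;T)=h(p)-E\,h(E[T\mid X_j])$ pass to the limit, because $h$ is uniformly continuous.

The second claim follows from $D(u\|p)\le(u-p)^2/(p(1-p))$ and $H(T)\ge p\ln(1/p)$. ∎

When each $X_j$ is a multiple of a uniform sign, the last sum is the first-degree Fourier weight of $T$. The second claim is then the lower bound of Keller and Klein [15, Thm. 1.1]. Theorem VII.1 also covers arbitrarily biased bits and asymmetric or heavy-tailed summands, with the same constant.

## VIII. Conclusions

The loss function determines whether the GAM restriction makes ASV neutral among independent features. Gaussian and Poisson models are neutral, and logistic models always reward informative features for following other informative features. The total reward is nevertheless bounded by a constant multiple of the sum of the individual predictive powers. Its share of the credit vanishes when the signal is weak.

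Our results concern population quantities, canonical links and independent features. We have not computed the constant in Theorem VI.2, and we do not know whether Example 3 gives the best factor in (4).

## Appendix

### A. Finite instances and existence of the fit

Call an instance *finite* if each feature takes finitely many values, all with positive probability, and $E[T\mid X]\in J$.

Quantize each feature and replace $T$ by $T_t=p+t(T-p)$, with $0\le t<1$. This gives a finite instance with the same mean. For a fixed quantization, its predictive power $L_t(S)$ is a supremum of affine functions of $t$. It is nonnegative, finite on $[0,1]$, and zero at $t=0$. Hence it is continuous and nondecreasing on $[0,1]$.

It also increases under refinement of the quantization. By (1), it tends to $L(S)$ as the quantization is refined and $t\uparrow1$, simultaneously for all $S$. The quantities $v_A$ converge as well. It therefore suffices to prove the inequalities of Theorem V.1 and Proposition VI.1 for finite instances.

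For a $J$-valued $\nu=\nu(X)$, put $\operatorname{Ent}\nu=E\Phi(\nu)-\Phi(E\nu)$. Say that $\nu$ *matches on $S$* if $E\nu=p$ and $E[\nu\mid X_i]=E[T\mid X_i]$ for all $i\in S$.

**Lemma A.1** (cf. [9], [10]). *In a finite instance, (1) is attained by a GAM $\mu_S$ that matches on $S$, and*
$$L(S)=\operatorname{Ent}\mu_S=\min\{\operatorname{Ent}\nu:\nu\text{ matches on }S\}.$$

*Proof.* Maximizing (1) means minimizing $E\,D(E[T\mid X]\,\|\,\mu)$. Regularity makes the sublevel sets compact, so a minimizer exists. The derivative of the integrand of (1) with respect to $g(\mu)$ is $T-\mu$. Thus the first-order conditions say that $\mu_S$ matches on $S$.

Since $g(\mu_S)$ is additive, it is orthogonal to $T-\mu_S$ and to $\nu-\mu_S$ for every matching $\nu$. This gives $L(S)=\operatorname{Ent}\mu_S$ and $\operatorname{Ent}\nu-\operatorname{Ent}\mu_S=E\,D(\nu\|\mu_S)\ge0$. ∎

### B. Lemma about Ent

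Write $\operatorname{Ent}_A$ for the entropy taken over $X_A$ with the other features fixed.

**Lemma A.2** ([11], [12]). *Let $V$ be concave, let the features take finitely many values, and let $A,B$ be disjoint. Then*
$$\operatorname{Ent}E[\nu\mid X_A]+\operatorname{Ent}E[\nu\mid X_B]\le\operatorname{Ent}\nu\le\sum_iE\operatorname{Ent}_i\nu .$$

*Proof.* The second derivative of Ent in a direction $\xi$ is $E[\xi^2/V(\nu)]-(E\xi)^2/V(E\nu)$. It is nonnegative by Cauchy–Schwarz and $EV(\nu)\le V(E\nu)$. So Ent is convex.

For the lower bound, Jensen's inequality lets us assume that $\nu$ depends only on $X_{A\cup B}$. Convexity then gives
$$\operatorname{Ent}\nu-\operatorname{Ent}E[\nu\mid X_B]=E\operatorname{Ent}_A\nu\ge\operatorname{Ent}E[\nu\mid X_A].$$
For the upper bound, apply convexity to each term of $\operatorname{Ent}\nu=\sum_iE\operatorname{Ent}_iE[\nu\mid X_1,\dots,X_i]$. ∎

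### C. Contributions in the examples

*Example 1.* Since $E[T\mid X_1]=X_1$, we have $L(\{1\})=\ln2-\int_0^1h=\ln2-\frac12$. Quantize each feature into $k$ equal bins. GAMs can predict $T$ arbitrarily well outside the diagonal cells, which have total probability $1/k$, while predicting $\frac12$ on them. Hence $L(\{1,2\})=\ln2$.

*Example 2.* The functions matching on $\{1,2\}$ are $a+b(X_1)X_2$ with $Eb=\delta$. By Lemma A.1,
$$L(\{1,2\})-L(\{1\})=\min_{Eb=\delta}E\left[\frac{\Phi(a+b)+\Phi(a-b)}2-\Phi(a)\right].$$
The minimum is $O(\delta^2)$, so strict convexity forces the minimizer to tend to zero. There the objective is $(1+o(1))E[b^2/(2V(a))]$. By Cauchy–Schwarz, the minimum of this quadratic form under $Eb=\delta$ is $\delta^2/(2EV(a))$. Since $L(\{2\})\sim\delta^2/(2V(Ea))$, we obtain (2).

*Example 3.* Put $m_j=(1-\theta)^{j-1}$. Conditioning on $X_j$ gives
$$L(\{j\})=\theta\left[\ln2-h\left(\tfrac{1-m_j}2\right)\right].$$
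The logits $M\sum_j3^{-j}X_j$, $M\to\infty$, give $L(\mathbb S)=I(X;T)=(1-m_{n+1})\ln2$.

For $n=2$, we get $s\sim2\theta$ and $L(\mathbb S)-\Sigma=\theta h(\theta/2)-\theta^2\ln2\sim\frac12\theta^2\ln(1/\theta)$.

For the second limit, $\theta=(m_j-m_{j+1})/m_j$ makes $\Sigma$ a Riemann sum. Therefore
$$\Sigma\to\int_0^1\sum_{k\ge1}\frac{m^{2k-1}}{2k(2k-1)}\,dm=\sum_{k\ge1}\left[\frac1{2k(2k-1)}-\frac1{4k^2}\right]=\ln2-\frac{\pi^2}{24}.$$

### D. Proof of Theorem V.1

Necessity in (a) and (b) follows from (2), because the two values of $a$ and their probabilities are arbitrary.

If $V$ is concave, apply Lemma A.2 to $\mu_{A\cup B}$. Its conditional means given $X_A$ and $X_B$ match on $A$ and $B$, respectively. Lemma A.1 then gives $W\ge0$.

Regularity forces $\liminf V=0$ at each finite end of $J$. A positive convex function cannot have this property at both ends, which proves the last assertion of the theorem. An affine $V$ must be constant on $\mathbb R$ or vanish at the end of a half-line. Thus (c) follows from (a) and (b).

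It remains to prove $W\le0$ for convex $V$. After an affine change, $J$ is $\mathbb R$ or $(0,\infty)$. Consider $\mu_A+\mu_B-p$ in the first case and $\mu_A\mu_B/p$ in the second. This variable is $J$-valued, with conditional means $\mu_A$ given $X_A$ and $\mu_B$ given $X_B$. Apply Lemma A.1 to it as a target, with the two features $X_A$ and $X_B$. We obtain
$$\nu=g^{-1}(F(X_A)+G(X_B)),\qquad E[\nu\mid X_A]=\mu_A,\qquad E[\nu\mid X_B]=\mu_B .$$
Since $\nu$ matches the original target on $A\cup B$, we have $L(A\cup B)\le\operatorname{Ent}\nu$.

For $\tau\in[\min G,\max G]$, put $\nu_\tau=g^{-1}(F+\tau)$ and $m(\tau)=E\nu_\tau$. Then $m'(\tau)=EV(\nu_\tau)>0$, so we may define a function $k$ by
$$k(m(\tau))=\operatorname{Ent}\nu_\tau-E[F\nu_\tau].$$
Differentiating gives $k'(m)=\tau-g(m)$. By convexity of $V$,
$$k''(m)=\frac1{EV(\nu_\tau)}-\frac1{V(E\nu_\tau)}\le0 .$$
Now $\mu_B=m(G)$ has mean $p$, so $p=m(\tau_0)$ for some $\tau_0$. Jensen's inequality $Ek(\mu_B)\le k(p)$ reads
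$$\operatorname{Ent}\nu-L(B)-E[F\mu_A]\le\operatorname{Ent}\nu_{\tau_0}-E[F\nu_{\tau_0}].$$
Using $g(\nu_{\tau_0})=F+\tau_0$ and $E\mu_A=E\nu_{\tau_0}$, we conclude that
$$\operatorname{Ent}\nu-L(B)\le\operatorname{Ent}\nu_{\tau_0}+E[g(\nu_{\tau_0})(\mu_A-\nu_{\tau_0})]\le\operatorname{Ent}\mu_A=L(A).$$
The last inequality is convexity of $\Phi$. ∎

### E. Proof of Proposition VI.1

Let $T'$ be a binary label with conditional mean $\mu_{A\cup B}$. Put $a=E[T'\mid X_A]$ and $b=E[T'\mid X_B]$. By Lemma A.1 and independence,
$$W(A;B)\ge\operatorname{Ent}\mu_{A\cup B}-\operatorname{Ent}a-\operatorname{Ent}b=I(X_A;X_B\mid T').$$
We have $E[a\mid T']-p=(T'-p)\operatorname{Var}a/\operatorname{Var}T$, and likewise for $b$. Since $\operatorname{cov}(a,b)=0$, the law of total covariance gives
$$E\operatorname{cov}(a,b\mid T')=-\operatorname{Var}a\operatorname{Var}b/\operatorname{Var}T .$$
As $0\le ab\le1$, Pinsker's inequality bounds the absolute value of the left side by $\sqrt{I(X_A;X_B\mid T')/2}$. Finally, $\operatorname{Var}a\ge v_A$ and $\operatorname{Var}b\ge v_B$ by Bessel's inequality. ∎

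### F. Lemma about weak signals

Let $\sigma(z)=1/(1+e^{-z})$. In this subsection, $C$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

**Lemma A.3.** *There are absolute constants $\lambda_0,C_0>0$ with the following property. Let $\mu=\sigma(\sum_if_i(X_i))$, with independent features taking finitely many values. For the logistic loss, put*
$$p=E\mu,\qquad I=\operatorname{Ent}\mu,\qquad I_i=\operatorname{Ent}E[\mu\mid X_i],\qquad\lambda=I/h(p).$$
*If $0<\lambda\le\lambda_0$, then $I\le\big(1+C_0\lambda\ln(1/\lambda)\big)\sum_iI_i$.*

The proof smooths $\mu$, applies Lemma A.2, and compares the $i$th term with $I_i$.

**1) Elementary estimates.** By symmetry, assume $p\le\frac12$. Put
$$q=1-p,\quad\ell=\ln(1/p),\quad\eta=\lambda\ln(1/\lambda),\quad\kappa(u)=D(u\|p),\quad\beta(r)=r\ln r-r+1 .$$
Then $h(p)\asymp p\ell$. For $r\ge0$, we have $\beta(r)\le(r-1)^2$ and $\beta(r)\asymp|r-1|\ln(1+|r-1|)$. Concavity of the logarithm gives
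$$\min(1,pz)\le\ln(1+z)/\ell\qquad(z\ge0).\tag{5}$$

Let $\alpha=|u-p|/p$. In $\kappa(u)=p\beta(u/p)+q\beta((1-u)/q)$, the second term is at most $2p^2\alpha^2\le2p\alpha\ln(1+\alpha)/\ell$. Therefore
$$p\beta(u/p)\le\kappa(u)\le(1+C/\ell)\,p\beta(u/p),\qquad\kappa(u)\asymp p\,\alpha\ln(1+\alpha).\tag{6}$$

For $u,v\in[0,1]$ and $y=(u-p)(v-p)/(pq)$, we claim that
$$\psi(y):=\min(y^2,|y|)\lesssim\kappa(u)\kappa(v)/h(p).\tag{7}$$
Put $\gamma=|v-p|/p$, and assume $\alpha\le\gamma$ by symmetry. By (6), it suffices to show that
$$\min(1,p\alpha\gamma)\lesssim\ln(1+\alpha)\ln(1+\gamma)/\ell.$$
If $\alpha\le1$, apply (5) to $\gamma$, noting that $p\gamma\le1$. If $\alpha>1$, apply (5) to $\alpha\gamma$ and use $\ln(1+\alpha\gamma)\le2\ln(1+\gamma)$.

A tilde denotes smoothing: $\tilde u=(1-\lambda)u+\lambda p$. It loses little entropy:
$$\beta(\tilde u/p)\ge(1-C\eta)\beta(u/p),\qquad\kappa(\tilde u)\ge(1-C\eta)\kappa(u).\tag{8}$$
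Both bounds follow from $\beta(1+(1-\lambda)z)\ge(1-C\eta)\beta(1+z)$ for $z\ge-1$. For $z\ge0$, this holds because $\beta(1+z)/z^2=\int_0^1\frac{1-w}{1+wz}\,dw$ is decreasing. For $z<0$, we have $\beta(1+z)=\sum_{k\ge2}\frac{|z|^k}{k(k-1)}\ge z^2/2$, and the loss is at most
$$z^2\sum_{k\ge2}\frac{1-(1-\lambda)^k}{k(k-1)}=z^2\lambda\ln(e/\lambda).$$

Now fix $i$. Write $x=f_i(X_i)$ and $U=\sum_{j\ne i}f_j(X_j)$, so that $\mu=\sigma(U+x)$. Let $a(x)=E_U\sigma(U+x)$, where $E_U$ averages over $U$. For a reference value $x_0$, put $\mu_0=\sigma(U+x_0)$ and $a_0=a(x_0)$.

We distinguish two cases using a small absolute constant $c_0$. It is fixed in the first case, and $\lambda_0$ is chosen afterwards.

**2) The case $I\le c_0p$.** Choose $x_0$ with $E\kappa(\mu_0)\le I$. By (6), for small $c_0$ the event $\mathcal E=\{p/2\le\mu_0\le3p/2\}$ has probability at least $\frac12$. Hence $a'\gtrsim p$ on $[x_0-1,x_0+1]$.

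Also $\kappa(a_0)\le I$, so $|a_0-p|\lesssim\sqrt{pI}$. For small $c_0$, there is therefore a real $x_*$ with
$$a(x_*)=p,\qquad|x_*-x_0|\le C\sqrt{I/p}\le1 .$$
Define
$$u=\sigma(U+x_*),\qquad v=\sigma(\ln(p/q)+x-x_*),\qquad y=\frac{(u-p)(v-p)}{pq}.$$
The variables $u,v$ are independent and $Eu=p$, so $Ey=0$. Direct calculation gives
$$\mu=\frac{uv}{p(1+y)},\qquad1-\mu=\frac{(1-u)(1-v)}{q(1+y)},\qquad\mu-u=\frac{u(1-u)(v-p)}{pq(1+y)}.\tag{9}$$

Since $\ln\sigma$ is 1-Lipschitz, $|u-p|\le3|\mu_0-p|+2p|x_*-x_0|$. Thus $E\kappa(u)\lesssim I$ by (6).

On $\mathcal E$, we have $u(1-u)\gtrsim p$ and $1+y\lesssim1$. Averaging the last identity of (9) over $U$ gives $|a(x)-p|\gtrsim|v-p|$. Thus $E\kappa(v)\lesssim I_i$ by (6). By (7) and independence,
$$E\psi(y)\lesssim\lambda I_i.\tag{10}$$

Next, put
$$\Gamma=D(\tilde\mu\|\tilde u)-\left[\mu\ln\frac{\tilde v}p+(1-\mu)\ln\frac{1-\tilde v}q\right].$$
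Because $\tilde u$ does not depend on $X_i$, we have $E\operatorname{Ent}_i\tilde\mu\le E\,D(\tilde\mu\|\tilde u)$. The bracket has expectation $I_i-E\,D(a\|\tilde v)\le I_i$. Hence $E\operatorname{Ent}_i\tilde\mu\le I_i+E\Gamma$. We claim that, pointwise,
$$\Gamma\le-(1-\lambda)y+C\ln(1/\lambda)\,\psi(y).\tag{11}$$

Joint convexity of $D$, concavity of the logarithm and (9) give $\Gamma\le-(1-\lambda)\ln(1+y)$. This proves (11) for $y\ge-\frac12$.

If $y<-\frac12$, one of $u,v$ is below $p$ and the other is above $p+q/2\ge\frac12$. Hence $\tilde u\tilde v\ge\lambda p/4$ and $(1-\tilde u)(1-\tilde v)\ge\lambda q/4$. Convexity also gives
$$D(\tilde\mu\|\tilde u)\le D(\mu\|\tilde u)+\lambda D(p\|\tilde u)\le D(\mu\|\tilde u)+\eta .$$
Therefore
$$\Gamma\le\eta+\mu\ln\frac{\mu p}{\tilde u\tilde v}+(1-\mu)\ln\frac{(1-\mu)q}{(1-\tilde u)(1-\tilde v)}\le\eta+\ln\frac4\lambda .$$
This proves (11) here too, since $-y>0$ and $\psi(y)\ge\frac14$.

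By (10) and (11), $E\Gamma\lesssim\eta I_i$. Lemma A.2 and (8) now give the required bound:
$$(1-C\eta)I\le\operatorname{Ent}\tilde\mu\le(1+C\eta)\sum_iI_i .$$

**3) The case $I>c_0p$.** Put $K=E\beta(\mu/p)$ and $K_i=E\beta(a(x)/p)\le K$. By the case assumption and (6),
$$K+1\lesssim\lambda\ell,\qquad I\le(1+C\lambda)pK,\qquad pK_i\le I_i.\tag{12}$$
In particular, $1/\ell\lesssim\lambda$, so $\ell\ge1$ when $\lambda_0$ is small.

Let $M_x$ be the probability measure with density $\tilde\mu/\tilde a(x)$ with respect to the law of $U$. Let $\Delta(x)$ be the Kullback–Leibler divergence of $M_x$ from $M_{x_0}$. Write $\operatorname{Ent}^{\mathrm P}$ for the entropy with $\Phi(u)=u\ln u$. Then
$$E\operatorname{Ent}^{\mathrm P}_i\tilde\mu-\operatorname{Ent}^{\mathrm P}\tilde a=E\left[\tilde\mu\ln\frac{\tilde\mu/\tilde a}{E[\tilde\mu\mid U]/p}\right]\le E[\tilde a\Delta].$$
The inequality is Gibbs' inequality, with the density $E[\tilde\mu\mid U]/p$ replaced by $\tilde\mu_0/\tilde a_0$.

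We have $\operatorname{Ent}^{\mathrm P}\tilde a\le pK_i$ by convexity, and $\operatorname{Ent}^{\mathrm P}\tilde\mu\ge(1-C\eta)pK$ by (8). By Lemma A.2 and (12), it suffices to choose $x_0$ so that
$$E[\tilde a\Delta]\lesssim\eta\,pK_i.\tag{13}$$

*Choice of $x_0$.* Draw $x_0$ from the law of $x$ reweighted by $a/p$. Then $a_0<p/4$ has probability at most $\frac14$. Since $r\psi(\ln r)\lesssim\beta(r)$, the mean of $\psi(\ln(a_0/p))$ is $O(K_i)$. Since $r\ln(1+r)\le r\ln r+1$, the mean of $E_U[\mu_0\ln(1+\mu_0/p)]/a_0$ is at most $K+1$. By Markov's inequality and (12), we can fix $x_0$ with
$$a_0\ge p/4,\qquad\psi(\ln(a_0/p))\lesssim K_i,\qquad E[\mu_0\ln(1+\mu_0/p)]\lesssim\lambda\ell a_0.\tag{14}$$
For small $\lambda_0$, (5), (12) and (14) imply
$$E\mu_0^2\lesssim\lambda a_0,\qquad|\ln(a_0/p)|\lesssim1+K_i,\qquad a_0\le\sqrt p.\tag{15}$$

Put $d=x-x_0$, $\rho=\tilde\mu/\tilde\mu_0$ and $\zeta=\ln(\tilde a/\tilde a_0)$. The density of $M_x$ with respect to $M_{x_0}$ is $\rho e^{-\zeta}$, and $\rho$ lies between $1$ and $e^d$. Since $\psi(\zeta)\lesssim\psi(\ln(\tilde a/p))+\psi(\ln(a_0/p))$, the bound $r\psi(\ln r)\lesssim\beta(r)$ and (14) give
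$$E[\tilde a\,\psi(\zeta)]\lesssim pK_i.\tag{16}$$
The logistic identity $\mu-e^d\mu_0=(1-e^d)\mu\mu_0$ yields
$$\tilde\mu-e^d\tilde\mu_0=(1-e^d)\,[(1-\lambda)\mu\mu_0+\lambda p].\tag{17}$$
We prove (13) separately on three ranges of $d$.

*The range $|d|\le1$.* By (14), (15) and (17), $E_{M_{x_0}}|\rho-e^d|\lesssim\lambda|d|$. Hence $\zeta=d(1+O(\lambda))$. Also $|\rho-e^d|\lesssim|d|$ pointwise. Bounding $\Delta$ by the $\chi^2$-divergence gives
$$\Delta\le e^{-2\zeta}E_{M_{x_0}}(\rho-e^d)^2\lesssim\lambda d^2\lesssim\lambda\psi(\zeta).$$
By (16), this range contributes $O(\lambda pK_i)$.

*The range $d>1$.* Let $d'=\min(d,\ell)\ge1$. The function $z\mapsto\ln(1+\mu_0(e^z-1))$ is convex and vanishes at zero. Its value at $d'$ is therefore at most $(d'/\ell)\ln(1+\mu_0/p)$. Apply Jensen's inequality under the density $\mu_0/a_0$, and then (14):
$$\ln\frac{a(x)}{a_0}\ge\ln\frac{a(x_0+d')}{a_0}\ge d'-\frac{E[\mu_0\ln(1+\mu_0(e^{d'}-1))]}{a_0}\ge(1-C\lambda)d'.$$
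Since $\tilde a\ge(1-\lambda)a$ and $\tilde a_0\le(1+3\lambda)a_0$, we also have $\zeta\ge(1-C\lambda)d'$.

On the other hand, $\rho\le\min(e^d,1/(\lambda p))$. As $1/\ell\lesssim\lambda$, this gives $\ln\rho\le(1+C\eta)d'$. Thus
$$\Delta=E_{M_x}\ln\rho-\zeta\lesssim\eta d'\lesssim\eta\psi(\zeta).$$
By (16), this range contributes $O(\eta pK_i)$.

*The range $N=\{d<-1\}$.* For any $b>0$,
$$E_U\left[b\tilde\mu_0\,\beta(\rho/b)\right]=\tilde a\Delta+b\tilde a_0\,\beta(e^\zeta/b)\ge\tilde a\Delta .$$
Take $b=e^d+\lambda p/\tilde a_0$. By (17), $E_U|\tilde\mu-b\tilde\mu_0|\le E_U[\mu\mu_0]+2\lambda p$. Moreover, $\rho/b\le\tilde a_0/(\lambda p)$. The inequality $\beta(r)\le|r-1|(1+\max(0,\ln r))$ and (15) now give
$$E[\mathbf 1_N\tilde a\Delta]\lesssim(1+K_i)\ln(1/\lambda)\;E[\mathbf 1_N(\mu\mu_0+\lambda p)].$$
It remains to show that the last expectation is $O(\lambda p\min(1,K_i))$.

Suppose $K_i\le1$, so that $a_0\lesssim p$. On $N$, the logistic identity and (15) give $a(x)\le a_0/e+E\mu_0^2\le a_0/2$. At least one of $|\ln(a/p)|$ and $|\ln(a_0/p)|$ is then at least $\frac12\ln2$. Hence
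$$\mathbf 1_N\lesssim\beta(a/p)+\psi(\ln(a_0/p)),$$
and $P(N)\lesssim K_i$. Since $\mu\le\mu_0$ on $N$, the expectation is at most $P(N)(E\mu_0^2+\lambda p)\lesssim\lambda pK_i$.

Suppose $K_i>1$. Apply the entropy inequality $E[rZ]\le E[r\ln r]+\ln Ee^Z$ to the density $r=\mu/p$ and to $Z=\ell\mu_0/2$. By convexity and (15), $Ee^Z\le1+a_0/\sqrt p\le2$. Therefore
$$E[\mu\mu_0]\le2p(K+1)/\ell\lesssim\lambda p .$$
This proves (13), and with it Lemma A.3. ∎

### G. Proof of Theorem VI.2

Theorem V.1(b) gives $\Sigma\le L(\mathbb S)\le H(T)$, and hence $s\le1$. Decrease $\lambda_0$ so that $\lambda_0\le1/e$ and $C_0\lambda_0\ln(1/\lambda_0)\le1$. If $s\ge\lambda_0/2$, then (3) follows from $L(\mathbb S)\le H(T)$ once $C\ge4/\lambda_0^2$.

Suppose $s<\lambda_0/2$. Fix a quantization and use the targets $T_t$ of Appendix A. The function $\lambda(t)=L_t(\mathbb S)/H(T)$ is continuous, with $\lambda(0)=0$.

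By Lemma A.1, for each $t<1$ the fitted GAM has mean $p$ and entropy $L_t(\mathbb S)$. Its single-feature entropies are $L_t(\{i\})$, whose sum is at most $\Sigma$. Whenever $0<\lambda(t)\le\lambda_0$, Lemma A.3 therefore gives
$$\lambda(t)\le s\left(1+C_0\lambda(t)\ln\frac1{\lambda(t)}\right)\le2s<\lambda_0.\tag{18}$$
Thus $\lambda(t)$ never equals $\lambda_0$. By continuity, it stays below $\lambda_0$, and so $\lambda(t)\le2s$ for all $t<1$. Since $z\ln(1/z)$ increases on $[0,1/e]$, substituting this bound in (18) gives
$$\lambda(t)\le s+2C_0\,s^2\ln\frac1{2s}.$$
Letting $t\uparrow1$ and refining the quantization proves (3). Finally, (4) follows because $s\ln(e/s)\le1$ on $[0,1]$. ∎
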